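\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\av}[1]{\bar{\mathbf{#1}}}

\title{Anchored PANDA: The optimal geometric rate on jointly connected undirected graphs with limited link turnover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study smooth, strongly convex distributed optimization over time-varying graphs that are only jointly connected. Eco-PANDA converges R-linearly in this setting while sending one vector per round. The best known complexity is $\mathcal O(\chi\sqrt\kappa\log(1/\varepsilon))$ rounds, where $\chi$ is the mixing time of the network and $\kappa$ the condition number. We give a method with Eco-PANDA's message size that always attains this rate and is faster when agents tend to meet their neighbors again. Suppose that the links which go missing for $T$ rounds, within a horizon of $H$ rounds, carry weight at most $\omega$ at each agent. Then $\chi$ can be replaced by
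$\min\{\chi,\,T\sqrt\chi+\chi(T^2/H+T\sqrt\omega+B\omega)\}$,
where $B$ is the connectivity window, and the last term drops out when $\omega\chi$ is small. The weights may jump at every round and every graph may be disconnected. We prove a matching lower bound, except when $\omega\chi$ lies between two absolute constants.
\end{abstract}

\section{Introduction}
A network of $n$ agents is to solve
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^p}\ \sum_{i=1}^n f_i(x),
\end{equation}
where only agent $i$ knows $f_i$ and the links change from round to round. Let $\kappa$ be the condition number of the $f_i$. Suppose that any $B$ consecutive rounds of gossip contract disagreement by a factor $\delta<1$, and write $\chi=B/(1-\delta)$. DIGing \cite{diging} converges linearly here and sends two vectors per round. PANDA \cite{panda} sends one, but solves a local minimization at each step. Eco-PANDA, due to Maros and Jald\'en \cite{eco}, needs one vector and one gradient. The complexity certified by its main theorem is at best of order $B\kappa^{3/2}(1-\delta)^{-2}\log(1/\varepsilon)$ rounds.

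Accelerated gradient tracking with multiple consensus steps \cite{lilin} and ADOM+ \cite{adom} have since reached $\mathcal O(\chi\sqrt\kappa\log(1/\varepsilon))$. This is optimal under arbitrary variation \cite{adom}, whereas on a fixed graph the network factor is $\sqrt\chi$ \cite{scaman}. Factors below $\chi$ are known when changes are rare \cite{rogozin}, when a connected subgraph is always present \cite{metelev1}, and for some Markovian networks \cite{metelev2}. The closest result is WAVE \cite{wave}. Its factor is $\sqrt\chi+\min\{\beta\chi^2,\chi\}$ when consecutive matrices differ by $\beta$ in spectral norm, and $\sqrt\chi+\chi/S$ when changes are detected and $S$ rounds apart. The deterministic results among these require a connected graph in every round. They do not cover the jointly connected networks of \cite{eco}.

In this paper we measure variation by the weight of the links that fail to come back, which we call turnover. This relaxes the bounded intercommunication intervals of \cite{tba}, and is related in spirit to interval connectivity \cite{klo}. We determine the optimal rate as a function of turnover and attain it with one vector per round.

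Section~\ref{sec:form} states the assumptions, the method and the two theorems. Section~\ref{sec:proof} proves convergence, and Section~\ref{sec:lower} proves the lower bound. We close with some limitations.

\section{Problem Formulation and Algorithm}\label{sec:form}
In round $k=0,1,\dots$ the agents communicate over an undirected graph with edge set $\mathcal E(k)$. The neighbors of $i$ form the set $\mathcal N_i(k)$, and $\mathcal N_i(I)=\bigcup_{k\in I}\mathcal N_i(k)$ for an interval $I$. For $\m x=(\m x_1,\dots,\m x_n)\in\mathbb R^{np}$ put $f(\m x)=\sum_if_i(\m x_i)$. Matrices of order $n$ act blockwise. We write $\av x$ for the projection of $\m x$ on the consensus subspace, and $\m x^\perp=\m x-\av x$. Let $\m x^\star$ consist of $n$ copies of the solution $x^\star$ of \eqref{eq:problem}. The dual solution $\m y^\star=\nabla f(\m x^\star)$ has zero average. The letters $c,C$ denote positive absolute constants.

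The first two assumptions are those of \cite{eco}.

\begin{assumption}[Mixing matrices]\label{a:net}
We have $w_{ij}(k)=0$ if $i\ne j$ and $(i,j)\notin\mathcal E(k)$. All rows and columns of $\m W(k)$ sum to one. For some integer $B\ge1$, some $\delta<1$ and all $k\geq0$,
\[
\big\|\m W(k+B-1)\cdots\m W(k)-\tfrac1n\m 1\m 1^\top\big\|\le\delta .
\]
\end{assumption}

\begin{assumption}[Objective]\label{a:fun}
The function $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz. We set $\kappa=L/\mu$.
\end{assumption}

The third is needed only to go below the factor $\chi$.

\begin{assumption}[Turnover]\label{a:turn}
Each $\m W(k)$ is symmetric, positive semidefinite and entrywise nonnegative. There are integers $T\ge1$ and $H\ge2\max\{B,T\}$ (possibly $H=\infty$) and $\omega\in[0,1]$ such that
\begin{equation}\label{eq:turn}
\sum_{j\notin\mathcal N_i(I)\cup\{i\}}w_{ij}(k)\le\omega
\end{equation}
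for all $i$, all $k$ and every interval $I\subset(k,k+H]$ of $T$ rounds.
\end{assumption}

Lazy Metropolis weights satisfy the first sentence, and then \eqref{eq:turn} always holds with $\omega=1$. No bound is placed on $\m W(k+1)-\m W(k)$. In a wireless network, $T$ covers short outages and $\omega$ is the share of neighbors that move out of range within $H$ rounds. Define
\begin{equation}\label{eq:tau}
\tau=\min\Big\{\chi,\ T\sqrt\chi+\chi\Big(\frac{T^2}{H}+T\sqrt\omega+b\,\omega\Big)\Big\},
\qquad
b=\begin{cases}B,&\omega\chi>1/32,\\ T,&\omega\chi\le1/32.\end{cases}
\end{equation}
If Assumption~\ref{a:turn} is not imposed, set $\tau=\chi$.

Algorithm~\ref{alg:main} keeps the primal and dual steps of Eco-PANDA, adds momentum, and obtains $\m z$ from an averaging routine. Eliminating $\m y$ gives the recursion of Mudag \cite{mudag}. The new part is the routine.

\begin{algorithm}[ht]
\caption{Anchored PANDA}\label{alg:main}
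\begin{algorithmic}[1]
\State Set $\theta=(2\kappa)^{-1/2}$. Take any $\m v_0=\m z_0$ and any $\m y_0$ with $\av y_0=0$.
\For{stages $s=0,1,\dots$}
\State $\m x_{s+1}=\m v_s-\frac1{2L}(\nabla f(\m v_s)-\m y_s)$
\State $\m z_{s+1}=\mathrm{Mix}(\m x_{s+1})$
\State $\m y_{s+1}=\m y_s-2L(\m x_{s+1}-\m z_{s+1})$
\State $\m v_{s+1}=\m z_{s+1}+\frac{1-\theta}{1+\theta}(\m z_{s+1}-\m z_s)$
\EndFor
\end{algorithmic}
\end{algorithm}

If $\tau\ge\chi/100$, Mix performs $B\lceil5/(1-\delta)\rceil$ rounds of plain gossip $\m u\leftarrow\m W(k)\m u$. Otherwise $\sqrt\omega<1/100$, so that
\begin{equation}\label{eq:m}
m=\Big\lfloor\min\Big\{\sqrt\chi,\ \frac H{2T},\ \frac1{100\sqrt\omega}\Big\}\Big\rfloor\ge1,
\end{equation}
and Mix performs $\lceil2200\chi/m^2\rceil$ passes of Algorithm~\ref{alg:pass}.

A pass occupies consecutive intervals $I_0,\dots,I_{m-1}$. The first has $b$ rounds and the others have $T$. The \emph{reference block} of the pass is $I_0$ if $\omega\chi>1/32$. Otherwise it consists of the $B$ rounds preceding $I_0$, and the method starts at round $B$. Let $\hat{\m W}$ be the mean of $\m W(k)$ over the reference block, and define the symmetric Laplacian $\m A[I]$ by
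\[
(\m A[I]\m u)_i=\sum_{j\in\mathcal N_i(I)}\hat w_{ij}(\m u_i-\m u_j).
\]

\begin{algorithm}[ht]
\caption{One pass, with input $\m u$}\label{alg:pass}
\begin{algorithmic}[1]
\State Broadcast $\m u$ during $I_0$. Set $\m a=\m A[I_0]\m u$, $\m d_0=0$, $\m d_1=-\m a/2$.
\For{$t=1,\dots,m-1$}
\State Broadcast $\m d_t$ during $I_t$. Set $\m d_{t+1}=2\m d_t-\m d_{t-1}-\m a-\m A[I_t]\m d_t$.
\EndFor
\State Return $\m u^+=\m u+\frac2{2m+1}\sum_{t=1}^m\m d_t$.
\end{algorithmic}
\end{algorithm}

Each agent broadcasts only its own block and accumulates the sums as messages arrive. It stores $\mathcal O(1)$ vectors and the scalar weights of its recent links, and it must recognize its neighbors. The pass is a Chebyshev iteration on the correction to $\m u$, with a stored residual $\m a$ as in iterative refinement or SVRG \cite{svrg}. Through this anchor, a link keeps contributing after it has disappeared.

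\begin{theorem}[R-linear convergence]\label{t:up}
Let Assumptions~\ref{a:net} and~\ref{a:fun} hold, and optionally Assumption~\ref{a:turn}. Let $\m z(k),\m y(k)$ be the latest iterates of Algorithm~\ref{alg:main} after $k$ rounds, and let $\rho=\|\m z_0-\m x^\star\|+\|\m y_0-\m y^\star\|/L$. Then
\[
\|\m z(k)-\m x^\star\|+\tfrac1L\|\m y(k)-\m y^\star\|\le C\sqrt\kappa\,\rho\,\lambda^{k-B},
\qquad \lambda=\exp\Big(-\frac c{\tau\sqrt\kappa}\Big).
\]
For $\varepsilon\le1/2$, error $\varepsilon\rho$ is reached with $B+\mathcal O(\tau\sqrt\kappa\log(\kappa/\varepsilon))$ rounds and $\mathcal O(\sqrt\kappa\log(\kappa/\varepsilon))$ gradients per agent. Each agent broadcasts at most one vector of $\mathbb R^p$ per round.
\end{theorem}

The proof is dimension-free. We state the converse in $\ell_2$ for \emph{span methods}, following \cite{scaman,adom}. Each agent has a memory, initially $\{0\}$. At no cost it may close this memory under linear combinations, $\nabla f_i$ and the conjugate gradient map $\nabla f_i^*$. In each round it receives the entire memories of its neighbors.

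\begin{theorem}[Lower bound]\label{t:low}
Fix $L\ge2\mu>0$, $B\geq 1$, $\delta\in[1/2,1)$ and $T,H,\omega$ as in Assumption~\ref{a:turn}, with $\omega\chi\notin(1/32,432)$. There is an instance satisfying Assumptions~\ref{a:net}--\ref{a:turn}, with $x^\star\ne0$, on which every vector $x$ held by a span method after $k$ rounds obeys
\[
\|x-x^\star\|\ge\exp\Big(-\frac{C(1+k/\tau)}{\sqrt\kappa}\Big)\|x^\star\| .
\]
For $\omega\chi\in(1/32,432)$ the same holds with $b=T$ in \eqref{eq:tau}.
\end{theorem}

Under the hypotheses of \cite{eco} alone, Theorem~\ref{t:up} matches the rate of \cite{lilin,adom}. It improves on them whenever $\tau\ll\chi$. For example, $B=T=2$, $H\approx\chi^{1/4}$ and $\omega=\chi^{-1/2}$ give $\tau=\Theta(\chi^{3/4})$, on a class of networks for which the results cited above give nothing below $\chi$. For $\omega=0$ and $H=\infty$, the upper bound $T\sqrt\chi$ is what one expects from simulating a fixed graph once every $T$ rounds. Our construction shows that it is tight even when every graph is connected.

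Turnover also controls networks whose weights vary smoothly. Let $\Delta$ be the forward difference in $k$.

\begin{corollary}[Smooth weights]\label{c:smooth}
Let Assumptions~\ref{a:net} and~\ref{a:fun} and the first sentence of Assumption~\ref{a:turn} hold. Suppose $\sum_j|\Delta^qw_{ij}(k)|\le\beta$ for all $i,k$, with an integer $q\ge1$ and $0<\beta\le1$. Then Theorem~\ref{t:up} applies with
\[
\tau=\mathcal O_q\big(\sqrt\chi+\chi\min\{1,\ \beta^{1/(q+2)}+\beta B^{q+1}\}\big).
\]
\end{corollary}

If $B=1$ and the weights vary on a time scale $S$, so that $\beta=S^{-q}$, the static factor $\sqrt\chi$ is reached at $S=\chi^{1/2+1/q}$. The drift bound of \cite{wave} needs $S=\chi^{3/2}$. That bound uses the spectral norm instead of row sums, so the hypotheses are not nested.

\section{Proof of convergence}\label{sec:proof}
We first show that Mix contracts disagreement by a constant in $\mathcal O(\tau)$ rounds. We then close a cycle of two gains, as in the small gain arguments of \cite{diging,eco}. In Lemmas~\ref{l:gap}--\ref{l:pass}, Assumptions~\ref{a:net} and~\ref{a:turn} hold and all matrices are restricted to vectors of zero average.

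The first lemma is an analogue of the union bound for products of projections in \cite{gao}.

\begin{lemma}[Gap of the mean matrix]\label{l:gap}
The mean $\hat{\m W}$ of any $B$ consecutive matrices satisfies $\m I-\hat{\m W}\succeq\frac1{8\chi}\m I$.
\end{lemma}
\begin{proof}
Index the block from $0$. Write $|\m u|_k^2=\langle\m u,(\m I-\m W(k))\m u\rangle$. Let $\m u_0=\m u$, $\m u_{k+1}=\m W(k)\m u_k$ and $\m e_k=\m u_k-\m u$. Then $\m e_{k+1}=\m W(k)\m e_k+(\m I-\m W(k))(-\m u)$. The eigenvalues of $\m W(k)$ lie in $[0,1]$, so convexity in an eigenbasis gives
\[
\|\m e_{k+1}\|^2\le\|\m e_k\|^2-|\m e_k|_k^2+|\m u|_k^2 .
\]
Hence $\sum_{k<B}|\m e_k|_k^2\le\sum_{k<B}|\m u|_k^2$. Also
$\|\m u_k\|^2-\|\m u_{k+1}\|^2\le2|\m u_k|_k^2\le4|\m e_k|_k^2+4|\m u|_k^2$.
Summing gives $(1-\delta^2)\|\m u\|^2\le8B\langle\m u,(\m I-\hat{\m W})\m u\rangle$.
\end{proof}

\begin{lemma}[Missing links]\label{l:miss}
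In any pass, $\m A=\m A[I_0]$ and $\m R_t=\m A-\m A[I_t]$ satisfy
\[
\tfrac1{16\chi}\m I\preceq\m A\preceq\m I,\qquad\|\m R_t\|\le2\omega,\qquad\m R_t^2\preceq2\omega\m A .
\]
\end{lemma}
\begin{proof}
The matrix $\m F_t=\m I-\hat{\m W}-\m A[I_t]$ is the Laplacian of the weights $\hat w_{ij}$ on pairs that do not meet during $I_t$. Thus $0\preceq\m F_t\preceq\m I-\hat{\m W}\preceq\m I$. Suppose $I_t$ comes after the reference block. Since $B+mT\le H$, we have $I_t\subset(k,k+H]$ for every $k$ in that block. Averaging \eqref{eq:turn} over the block bounds the weighted degrees of $\m F_t$ by $\omega$, so $\m F_t\preceq2\omega\m I$.

If $\omega\chi>1/32$, then $\m F_0=0$ and $\m R_t=\m F_t$. Hence $\m R_t^2\preceq2\omega\m R_t\preceq2\omega\m A$, and Lemma~\ref{l:gap} bounds $\m A$ from below.

Otherwise $\m F_0\preceq2\omega\m I$ too, and $\m A\succeq(\frac1{8\chi}-2\omega)\m I\succeq\frac1{16\chi}\m I\succeq2\omega\m I$. The matrix $\m R_t=\m F_t-\m F_0$ has norm at most $2\omega$, so $\m R_t^2\preceq4\omega^2\m I\preceq2\omega\m A$.
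\end{proof}

The next lemma is the main step. As in \cite{wave}, we compare a restarted recurrence with a frozen one. An operator norm estimate would require the error $m^2\omega$ to be below the progress $m^2/\chi$. We instead bound the error by the same quadratic form that measures the progress, and so only need $m^2\omega$ to be a small constant.

\begin{lemma}[One pass]\label{l:pass}
If $\av u=0$, then $\|\m u^+\|^2\le\big(1-\frac{m^2}{256\chi}\big)\|\m u\|^2$.
\end{lemma}
\begin{proof}
Put $\psi(\sigma)=\min\{1,m^2\sigma\}$, $E=\langle\m u,\psi(\m A)\m u\rangle$ and $\epsilon=2\omega m^2\le1/5000$. Write an eigenvalue of $\m A$ as $\sigma=4\sin^2\alpha$ with $0<\alpha\le\pi/6$, and let $l=2m+1$.

\emph{The frozen pass.} Let $\m d_t^0$ be the iterates obtained when every $\m A[I_t]$ is replaced by $\m A$. On the eigenspace of $\sigma$ we have $\m d_t^0=(\cos2t\alpha-1)\m u$. Since $2\sin^2t\alpha\le2\psi(\sigma)$ for $t\le m$, it follows that $\|\m d^0_t\|\le2\sqrt E$. The frozen output is $P(\m A)\m u$, where
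\[
P(\sigma)=1-\frac4l\sum_{t=1}^m\sin^2t\alpha=\frac{\sin l\alpha}{l\sin\alpha}.
\]
We claim that
\begin{equation}\label{eq:P}
\sigma P(\sigma)^2\le\psi(\sigma)/m^2,\qquad1-P(\sigma)^2\ge\psi(\sigma)/8 .
\end{equation}
The first bound follows from $|P|\le1$ and $l\sin\alpha\ge m\sqrt\sigma$. For the second, if $l\sin\alpha\ge3/2$ then $P^2\le4/9$. Otherwise $l\alpha\le\frac\pi3l\sin\alpha<\frac\pi2$. Then $P\ge0$, and $t\alpha\le\pi/4$ gives $\sin^2t\alpha\ge8t^2\alpha^2/\pi^2\ge2t^2\sigma/\pi^2$. Therefore
\[
1-P^2\ge1-P\ge\frac{4m(m+1)\sigma}{3\pi^2}\ge\frac{m^2\sigma}8 .
\]

\emph{The error.} The differences $\m e_t=\m d_t-\m d_t^0$ satisfy $\m e_0=\m e_1=0$ and $\m e_{t+1}=(2\m I-\m A)\m e_t-\m e_{t-1}+\m R_t\m d_t$. Hence
\[
\m e_t=\sum_{j=1}^{t-1}\m G_{t-j}\m R_j\m d_j,
\]
where $\m G_j$ is the polynomial in $\m A$ with eigenvalues $\sin(2j\alpha)/\sin2\alpha$. We have $\|\m G_j\|\le j$, so $\sum_{j<m}\|\m G_j\|\le m^2/2$ and $\|\m e_t\|\le\frac\epsilon2\max_j\|\m d_j\|$. Consequently
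\[
\max_j\|\m d_j\|\le4\sqrt E,\qquad\|\m e_t\|\le2\epsilon\sqrt E .
\]
By Lemma~\ref{l:miss} and \eqref{eq:P},
\[
\|\m R_j\m G_{t-j}P(\m A)\m u\|\le\sqrt{2\omega}\,\|\m G_{t-j}\m A^{1/2}P(\m A)\m u\|\le\sqrt{2\omega}\,(t-j)\sqrt E/m .
\]
Since $\m R_j$ and $\m G_{t-j}$ are symmetric, this gives $|\langle P(\m A)\m u,\m e_t\rangle|\le2\sqrt\epsilon\,E$. Finally $\m u^+=P(\m A)\m u+\frac2l\sum_{t=1}^m\m e_t$ and $2m/l<1$, so
\[
\|\m u^+\|^2\le\|\m u\|^2-E/8+(4\sqrt\epsilon+4\epsilon^2)E\le\|\m u\|^2-E/16 .
\]
Lemma~\ref{l:miss} and $m^2\le\chi$ give $E\ge m^2\|\m u\|^2/(16\chi)$.
\end{proof}

\begin{lemma}[Averaging]\label{l:mix}
Under the hypotheses of Theorem~\ref{t:up}, a call $\m z=\mathrm{Mix}(\m x)$ takes at most $C\tau$ rounds and gives $\av z=\av x$ and $\|\m z^\perp\|\le\|\m x^\perp\|/68$.
\end{lemma}
\begin{proof}
Both versions of Mix are linear, fix consensus vectors and preserve averages. Plain gossip contracts by $e^{-5}$ in at most $6\chi\le600\tau$ rounds. The passes contract by $e^{-2200/512}<1/68$, by Lemma~\ref{l:pass}, and take at most $2201\chi(b+mT)/m^2$ rounds. By \eqref{eq:m},
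\[
\frac{\chi T}m\le C\Big(T\sqrt\chi+\frac{\chi T^2}H+\chi T\sqrt\omega\Big),\qquad
\frac{\chi b}{m^2}\le C\Big(b+\frac{\chi bT^2}{H^2}+\chi b\omega\Big).
\]
Here $b\le H$, and either $b=T\le T\sqrt\chi$ or $b<32\chi b\omega$. Both quantities are thus $\mathcal O(\tau)$.
\end{proof}

It remains to show that this constant accuracy is enough for Algorithm~\ref{alg:main}. The analysis in \cite{mudag}, which allows nonconvex $f_i$, asks for accuracy polynomial in $1/\kappa$. We avoid this by keeping a gradient difference term in the descent inequality, an idea from \cite{lilin}. Put $\m g_s=\nabla f(\m v_s)$ and $\nu=\sqrt{1-\theta}>1/2$, and define
\begin{gather*}
e_s=\|\m z_s^\perp\|,\qquad h_s=\|\m v_s^\perp\|,\qquad a_s=\tfrac1L\big(\|\m g_s-\nabla f(\av z_s)\|^2+\|\av g_s\|^2\big)^{1/2},\\
\m r_s=\av v_s+(\av v_s-\av z_s)/\theta-\m x^\star,\qquad
\Phi_s=f(\av z_s)-f(\m x^\star)+\tfrac\mu2\|\m r_s\|^2 .
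\end{gather*}
For a scalar sequence let $\|a\|_K^2=\sum_{s=0}^K\nu^{-2s}a_s^2$. Delaying a sequence by one stage multiplies this norm by at most $2$.

\begin{lemma}[$h\to a$]\label{l:desc}
For all $s\ge0$, $\Phi_{s+1}\le\nu^2\Phi_s-\frac L8a_s^2+\frac L2h_s^2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:mix}, $\av y_s=0$ for all $s$. Hence $\av z_{s+1}=\av v_s-\av g_s/(2L)$, and substitution gives $\m r_{s+1}=(1-\theta)\m r_s+\theta(\av v_s-\m x^\star)-\theta\av g_s/\mu$. Expanding the square and using convexity,
\begin{align*}
\tfrac\mu2\|\m r_{s+1}\|^2\le{}&(1-\theta)\tfrac\mu2\|\m r_s\|^2+\theta\tfrac\mu2\|\av v_s-\m x^\star\|^2+\tfrac1{4L}\|\av g_s\|^2\\
&-\langle\av g_s,\ (1-\theta)(\av v_s-\av z_s)+\theta(\av v_s-\m x^\star)\rangle .
\end{align*}
With $F=f(\m v_s)+\langle\m g_s,\av v_s-\m v_s\rangle$, the standard inequalities for smooth and strongly convex functions \cite{nesterov} give
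\begin{align*}
f(\av z_{s+1})&\le F-\tfrac3{8L}\|\av g_s\|^2+\tfrac L2h_s^2,\\
F&\le f(\av z_s)+\langle\av g_s,\av v_s-\av z_s\rangle-\tfrac1{2L}\|\m g_s-\nabla f(\av z_s)\|^2,\\
F&\le f(\m x^\star)+\langle\av g_s,\av v_s-\m x^\star\rangle-\tfrac\mu2\|\av v_s-\m x^\star\|^2 .
\end{align*}
Add the four inequalities with weights $1,1,1-\theta,\theta$, and use $1-\theta\ge1/4$.
\end{proof}

\begin{lemma}[$a\to h$]\label{l:cons}
For all $K\ge0$, $\|h\|_K\le4\|e\|_K$ and $\|e\|_K\le(35\rho+\|a\|_K)/17$.
\end{lemma}
\begin{proof}
The first claim follows from $h_0=e_0$ and $h_s\le2e_s+e_{s-1}$. Lines 3 and 5 of Algorithm~\ref{alg:main} give
\begin{equation}\label{eq:y}
\m y_{s+1}=\m g_s+2L(\m z_{s+1}-\m v_s).
\end{equation}
So for $s\ge1$ we have $\m x_{s+1}=\m v_s+\m z_s-\m v_{s-1}-(\m g_s-\m g_{s-1})/(2L)$. Moreover
\[
\|\m g_s-\m g_{s-1}\|\le La_s+L\|\av z_s-\m v_{s-1}\|\le L(a_s+\tfrac12a_{s-1}+h_{s-1}).
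\]
Lemma~\ref{l:mix} now yields $68e_{s+1}\le h_s+e_s+\frac32h_{s-1}+\frac12a_s+\frac14a_{s-1}$. Also $e_0\le\rho$, and $68e_1\le\|\m x_1-\m x^\star\|\le\rho$ because the gradient step is nonexpansive. Taking norms,
\[
\|e\|_K\le\tfrac{35}{34}\rho+\tfrac1{68}\big(8\|h\|_K+2\|e\|_K+2\|a\|_K\big)\le\tfrac{35}{34}\rho+\tfrac12\|e\|_K+\tfrac1{34}\|a\|_K .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:up}]
Lemma~\ref{l:cons} gives $\|h\|_K^2\le136\rho^2+\|a\|_K^2/8$. Since $\m y^\star$ has zero average, $\Phi_0\le L\rho^2$ and $\Phi_s\ge\frac\mu2\|\av z_s-\m x^\star\|^2$. Multiply Lemma~\ref{l:desc} by $\nu^{-2s}$ and sum over $s\le K$ to get
\[
\nu^{-2K}\Phi_{K+1}+\tfrac L{16}\|a\|_K^2\le69L\rho^2 .
\]
Thus $\|a\|_K\le34\rho$, $\|e\|_K\le5\rho$ and $\|\av z_s-\m x^\star\|^2\le552\kappa\rho^2\nu^{2s}$. It follows that $\|\m z_s-\m x^\star\|\le25\sqrt\kappa\rho\nu^s$. By line 6 and \eqref{eq:y}, the same bound with a larger constant holds for $\|\m v_s-\m x^\star\|$ and $\|\m y_s-\m y^\star\|/L$.

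Each stage uses one gradient per agent. By Lemma~\ref{l:mix}, at least $(k-B)/(C\tau)-1$ stages are complete after $k$ rounds. The bounds $1/2<\nu\le e^{-\theta/2}$ finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:smooth}]
Take $T=q$, and let $I\subset(k,k+H]$ start at round $k'$. For $j\notin\mathcal N_i(I)\cup\{i\}$, the differences of $w_{ij}$ of orders $0,\dots,q-1$ vanish at $k'$. Summing backwards from $k'$, $q$ times, shows that the sum in \eqref{eq:turn} is at most $\beta H^q$. So we may take $\omega=\min\{1,\beta H^q\}$. Since $\sqrt\omega\le1/H+H\omega$ and $b\le H$, we get $\tau=\mathcal O_q(\sqrt\chi+\chi/H+\chi\beta H^{q+1})$. Choose $H=\lceil\max\{2B,2q,\beta^{-1/(q+2)}\}\rceil$ and recall that $\tau\le\chi$.
\end{proof}

\section{Proof of the lower bound}\label{sec:lower}
We split Nesterov's quadratic between two groups of agents, as in \cite{scaman}, and rewire the graph just ahead of the spreading information, as in \cite{adom,metelev1}. The task is to do this with small turnover. Symbols introduced in this section are local to it.

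Let $n=5N$, $\mathcal S_1=\{1,\dots,2N\}$ and $\mathcal S_2=\{3N+1,\dots,5N\}$. A \emph{front} $\phi(k)$ starts at $2N+\frac12$ and sweeps back and forth between $2N+\frac12$ and $3N+\frac12$ in unit steps. Agents on the same side of the front are all adjacent, although some of these edges may have weight zero. We use two kinds of network.
\begin{itemize}
\item In a \emph{bridge network} the front moves every round, and the agents $\phi\pm\frac12$ are also adjacent. A sweep lasts $D=N$ rounds.
\item In a \emph{ferry network} the front moves once every $B'$ rounds, and no edge crosses it. A sweep lasts $D=NB'$ rounds.
\end{itemize}

\begin{lemma}[One coordinate per sweep]\label{l:chain}
On either network, for $\kappa\ge2$, there are functions satisfying Assumption~\ref{a:fun}, with $x^\star\neq0$, such that every $x$ held by a span method after $k$ rounds obeys $\|x-x^\star\|\ge e^{-4(1+k/D)/\sqrt\kappa}\|x^\star\|$.
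\end{lemma}
\begin{proof}
For $x=(x_1,x_2,\dots)\in\ell_2$ put $x_0=1$. Let
\[
f_i(x)=\frac\mu2\|x\|^2+\frac{L-\mu}4\sum_t(x_t-x_{t+1})^2,
\]
where the sum runs over even $t\ge0$ for $i\in\mathcal S_1$, over odd $t$ for $i\in\mathcal S_2$, and is empty otherwise. The solution is $x_t^\star=\xi^t$, where $\xi\in(0,1)$ and $\xi+\xi^{-1}-2=5/(\kappa-1)$. Hence $\ln^2\xi\le10/\kappa$.

Let $V_s$ be the span of the first $s$ coordinates. It is invariant under the local operations of $\mathcal S_1$ for odd $s$, of $\mathcal S_2$ for even $s$, and of the other agents for all $s$. During sweep $s=0,1,\dots$, memories behind the front lie in $V_{s+1}$ and memories ahead of it lie in $V_s$. Indeed, local operations preserve this property, and an agent that receives a message from behind the front is itself behind it in the next round. At the end of the sweep all memories lie in $V_{s+1}$, which starts the induction for the next sweep. So $x\in V_{1+\lfloor k/D\rfloor}$, and $\|x-x^\star\|\ge\xi^{1+k/D}\|x^\star\|$.
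\end{proof}

\begin{lemma}[Bridge]\label{l:bridge}
If $\chi\ge30000$ and $\delta\ge1/2$, some bridge network satisfies Assumptions~\ref{a:net} and~\ref{a:turn} and has
\[
D\ge c\min\{\chi,\ T\sqrt\chi+\chi T^2/H+\chi T\sqrt\omega\}.
\]
\end{lemma}
\begin{proof}
Set $M=\lfloor\sqrt{\chi/30000}\rfloor$, $r=\min\{M,\lceil T/5\rceil\}$ and
\[
m=\max\big\{r,\ \min\{M,\lceil H/r\rceil,\lceil\omega^{-1/2}\rceil\}\big\},\qquad\ell=mr,\qquad N=r\lfloor M^2/m\rfloor .
\]
Then $r\le m\le M$, $\ell\le N$ and $N\ge c\chi r/m$. If $m=r$, then $N\ge c\chi$. Otherwise $r=\lceil T/5\rceil$ and $m\le\min\{\sqrt\chi,2H/r,2/\sqrt\omega\}$. In both cases $D=N$ satisfies the stated bound.

\emph{Weights.} Call $\{i\le\max(2N,\phi-\ell)\}$ the left core and $\{i\ge\min(3N+1,\phi+\ell)\}$ the right core. The off-diagonal weights are sums of three contributions:
\begin{itemize}
\item $1/8$ on the bridge;
\item $1/(32r)$ on \emph{short} pairs, those on the same side with $|i-j|<2r$;
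\item $1/(4m^2n)$ on pairs in the same core.
\end{itemize}
Their row sums are at most $1/2$. Completing the rows to sum to one makes $\m W(k)$ symmetric, nonnegative and positive semidefinite.

\emph{Turnover.} Pairs with $|i-j|=1$ are always adjacent. Other short pairs exist only if $r\ge2$. Since $N\ge r^2\ge2r-1$, at most one turning point of the front lies between such a pair. The pair is therefore separated for at most $4r-3<5r-4\le T$ consecutive rounds. Only core weights can thus contribute to \eqref{eq:turn}. By the choice of $m$, one of three cases holds. If $m=M$, then $\ell=N$ and the cores are $\mathcal S_1,\mathcal S_2$, which are never split. If $\ell\ge H$, the front passes no core agent during the next $H$ rounds. If $m^{-2}\le\omega$, the core weights at each agent sum to at most $\omega$. So \eqref{eq:turn} holds.

\emph{Spectral gap.} Fix a round and $x\in\mathbb R^n$ with zero sum. Let $Q=\sum_{i<j}w_{ij}(x_i-x_j)^2$ and $Z=\sqrt{mQ/r}\ge\sqrt Q$. Let $u,u'$ be the means of $x$ on the left and right cores, and let $\Sigma$ be the total squared deviation from these means within the cores. Each core has at least $2n/5$ agents, so $\Sigma\le10m^2Q$.

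Take $2N\le i<\phi$. For $t=1,\dots,2m$, let $u_t$ be the mean of $x$ on the block $\{i-tr+1,\dots,i-(t-1)r\}$. These blocks exist because $\ell\le N$. Pairs within a block or in consecutive blocks are short, so Jensen's inequality gives
\[
(x_i-u_1)^2\le32Q,\qquad\sum_{t<2m}(u_t-u_{t+1})^2\le32Q/r .
\]
The last $m$ blocks lie in the left core, so one of them has $(u_t-u)^2\le\Sigma/(mr)\le10Z^2$. By the Cauchy--Schwarz inequality,
\[
|x_i-u|\le(\sqrt{32}+8+\sqrt{10})Z\le17Z .
\]
Symmetrically, $|x_i-u'|\le17Z$ for $\phi<i\le3N+1$. Across the bridge $x$ changes by at most $\sqrt{8Q}$, so $|u-u'|\le37Z$. Every agent outside the cores thus has $|x_i-u|\le54Z$. Using $2\cdot37^2\le54^2$ for the right core, and $m\le N/r$,
\[
\|x\|^2\le\sum_i(x_i-u)^2\le2\Sigma+54^2nZ^2\le14600\,\frac{Nm}r\,Q\le\frac\chi2Q .
\]
Hence $B$ rounds contract by $(1-2/\chi)^B\le e^{-2(1-\delta)}\le\delta$, where the last step uses $\delta\ge1/2$.
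\end{proof}

\begin{lemma}[Ferry]\label{l:ferry}
If $B\ge216$, $\delta\ge1/2$ and $\omega\chi\ge432$, some ferry network satisfies Assumptions~\ref{a:net} and~\ref{a:turn} and has $D\ge c\chi\min\{1,B\omega\}$.
\end{lemma}
\begin{proof}
Take $B'=\lfloor B/216\rfloor\ge B/432$ and $N=\lfloor\min\{1,\omega B'\}/(1-\delta)\rfloor\ge1$. This gives the bound on $D$. Let $\m J_\phi$ be the projection that averages on each side of the front, and set $\m W=(1-\omega)\m I+\omega\m J_\phi$. Off-diagonal row sums are at most $\omega$, so Assumption~\ref{a:turn} holds.

One full stop of the front applies $\m I-\gamma(\m I-\m J_\phi)$, where $\gamma=1-(1-\omega)^{B'}\ge\frac12\min\{1,\omega B'\}$. Let two consecutive stops, between which agent $j$ changes side, map a zero-sum vector $x$ to $x'$ and then to $x''$. Let $u,u'$ be the means of $x'$ on $\{i\le j\}$ and $\{i\ge j\}$. A stop decreases the squared norm by at least $\gamma\|(\m I-\m J_\phi)\,\cdot\,\|^2$, evaluated at either its input or its output. Therefore
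\[
\|x\|^2-\|x''\|^2\ge\gamma\Sigma,\qquad\Sigma=\sum_{i\le j}(x_i'-u)^2+\sum_{i\ge j}(x_i'-u')^2 .
\]
On the other hand,
\[
\|x''\|^2\le\|x'\|^2\le\sum_i(x_i'-x_j')^2=\Sigma+j(u-x_j')^2+(n-j+1)(u'-x_j')^2\le6N\Sigma .
\]
So two consecutive stops divide the squared norm by at least $1+\gamma/(6N)$. Any $B$ consecutive rounds contain $72$ disjoint such pairs, and the remaining rounds are nonexpansive. Since $1+12\gamma/N\ge1+6(1-\delta)\ge\delta^{-2}$, Assumption~\ref{a:net} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:low}]
If $\chi<30000$, take $N=1$, the complete graph with $\m W=\frac15\m 1\m 1^\top$, and the functions of Lemma~\ref{l:chain}. Each round adds at most one coordinate, so the conclusion of that lemma holds with $D=1\ge c\tau$.

Otherwise Lemma~\ref{l:bridge} accounts for all terms of $\tau$ except $\chi b\omega$. If $b=T$ or $B<216$, that term is at most $216\chi T\sqrt\omega$. In the remaining case $\omega\chi\ge432$ and Lemma~\ref{l:ferry} accounts for it. One of the two networks therefore has $D\ge c\tau$, and Lemma~\ref{l:chain} applies.
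\end{proof}

A horizon $H$ of order at least $B$ is necessary for any gain. In the ferry network, take $N=\lfloor1/(1-\delta)\rfloor$, and use $\m W=\m J_\phi$ in the first round of each stop and $\m W=\m I$ in the others. The same proof applies with $\gamma=1$. Then \eqref{eq:turn} holds with $\omega=0$, $T=1$ and $H=B'-1$, and yet $D\ge c\chi$.

\section{Conclusions}
Anchored PANDA keeps the single transmitted vector and the gradient-only computation of Eco-PANDA. It has the optimal worst-case rate under the original assumptions. With limited turnover it replaces the network factor $\chi$ by $\tau$, without requiring slowly changing weights or connected graphs. The factor $\tau$ is optimal for span methods when $\delta\ge1/2$, apart from an additive $\mathcal O(B)$ in the band $1/32<\omega\chi<432$.

The method needs $T$, $H$ and $\omega$ in addition to the parameters used by Eco-PANDA, and it spends several rounds on each gradient. The gain is proved for symmetric positive semidefinite weights. We have not optimized the constants or tested the method numerically.

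\end{document}
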